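\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\alg}{\mathcal{G}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\gelu}{GELU}

\title{One, Three Halves, Five Thirds:\\ The Width That Removes Bad Minima from\\ Linear Geometric Algebra Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear layer of a geometric algebra transformer has 4, 9 or 20 weights per pair of channels, depending on whether it uses the Euclidean, projective or conformal algebra. We ask what this choice does to the loss landscape. In all three algebras, a two-layer linear network on $n$ channels is fully expressive at hidden width $n$. We prove that it is free of suboptimal local minima, for every differentiable convex loss, exactly when its width is at least $n$, $3n/2$ and $5n/3$, respectively. Below these widths, almost every equivariant linear map from bivectors to bivectors is a least-squares target on which training can get stuck. In $d\ge2$ spatial dimensions the first two ratios stay the same, while the conformal ratio is $2-1/(\lfloor d/2\rfloor+2)$.
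\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
A network that can express a function still has to learn it. For ordinary linear networks, local minima are no obstacle: once the hidden layers are wide enough to express every linear map, each local minimum of a differentiable convex loss is global \citep{laurent}.

The Geometric Algebra Transformer \citep[GATr,][]{gatr} replaces ordinary linear layers by maps between multivectors that commute with the Euclidean group. \citet{dehaan} built it on three algebras, the Euclidean, projective and conformal one, and compared their expressivity and empirical behaviour. The linear layers they list have an unusual feature. Besides one weight per grade, the projective and conformal layers have weights that multiply by a null vector. These maps are nilpotent, so the layers do not split into independent blocks as they would for a compact group.

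In this paper, we ask whether the nilpotent weights create local minima, and how much width it takes to remove them. A toy case shows what can happen. Suppose we fit the number $1$ by a product $(u+u^\circ\omega)(v+v^\circ\omega)$, where $\omega^2=0$. The squared error is
\begin{equation}\label{eq:toy}
(uv-1)^2+(u^\circ v+uv^\circ)^2 .
\end{equation}
Near $u=v=0$, $u^\circ=v^\circ=1$, the first term can decrease only if $uv>0$, and then by less than $2uv$. The second term is at least $4u^\circ v^\circ uv$. So this point is a suboptimal local minimum.

For two layers with $n$ input and output channels, we find the exact width at which such minima disappear. In three dimensions it is $n$ for the Euclidean algebra, $3n/2$ for the projective algebra and $5n/3$ for the conformal algebra. We obtain these values from a formula valid in every dimension $d\ge2$. We also show that only the conformal network can get stuck on an invertible target, and that with GATr's gated nonlinearity the same mechanism produces bad minima at every width.

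%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{GEOMETRIC ALGEBRAS}
\label{sec:algebras}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\paragraph{Geometric algebras for Euclidean space}
The algebra $\alg(p,q,s)$ is generated by anticommuting vectors, of which $p$ square to $1$, $q$ to $-1$ and $s$ to $0$. Ordered products of distinct generators form a basis. Those with $j$ factors span grade $j$, and $\langle x\rangle_j$ is the grade $j$ part of $x$.

Fix a spatial dimension $d\ge2$. The \emph{Euclidean}, \emph{projective} and \emph{conformal} algebras (EGA, PGA, CGA) are $\alg(d,0,0)$, $\alg(d,0,1)$ and $\alg(d+1,1,0)$. Their grades run from $0$ to $m$, where $m=d$, $d+1$ and $d+2$. The last two contain a vector $\nu\neq0$ with $\nu^2=0$ that the Euclidean group fixes. In the PGA it is the null generator $e_0$. In the CGA it is $\infty=e_--e_+$, where $e_\pm^2=\pm1$.

\paragraph{Equivariant linear maps}
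We write the basis maps of \citet[Sec.~3.3]{dehaan} as follows.
\begin{itemize}
\item All three algebras have the \emph{projections} $\pi_j(x)=\langle x\rangle_j$.
\item The \emph{arrows} $\gamma_{ij}(x)=\langle\nu\langle x\rangle_j\rangle_i$ map grade $j$ to grade $i$. The PGA has those with $i=j+1$, and the CGA those with $i=j\pm1$.
\item The CGA also has the \emph{loops} $\omega_j=\gamma_{j,j-1}\gamma_{j-1,j}$ for $1\le j\le m-1$.
\end{itemize}
All of these are nonzero. For instance, $\omega_j$ does not vanish on $e_+e_1\cdots e_{j-1}$. For $d=3$ they are the 4, 9 and 20 maps used in the three GATr variants, with arrows
\[
\text{PGA: }\ 0\to1\to2\to3\to4,\qquad
\text{CGA: }\ 0\rightleftarrows1\rightleftarrows2\rightleftarrows3\rightleftarrows4\rightleftarrows5 .
\]
We use the same formulas for all $d$. Arrows and loops not on the list are read as zero. Separating $\nu\nu x=0$ into grades gives
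\begin{equation}\label{eq:relations}
\gamma_{j\pm2,j\pm1}\,\gamma_{j\pm1,j}=0,\qquad
\gamma_{j,j-1}\gamma_{j-1,j}=-\gamma_{j,j+1}\gamma_{j+1,j}=\omega_j .
\end{equation}
It follows that every product of three arrows vanishes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{LINEAR GEOMETRIC ALGEBRA NETWORKS}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We recall what is known for real matrices and then set up the same problem for multivectors. A \emph{bad minimum} is a local minimum, not necessarily strict, that is not global.

\subsection{Ordinary linear networks}
Let $\loss$ be a differentiable function of a real $n\times n$ matrix, written as a product of matrices whose inner dimensions are at least $n$. \citet[Theorem 3]{laurent} prove that at each local minimum over the factors, the differential of $\loss$ vanishes at the product. For convex $\loss$ there are then no bad minima. Their proof perturbs the factors without changing the product and notes that the result is again a local minimum. We use this idea throughout.

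\subsection{Networks over the three algebras}
A \emph{layer} from $n$ to $r$ multivector channels is a map
\[
V=\sum_jV_j\pi_j+\sum_{i,j}V_{ij}\gamma_{ij}+\sum_jV^\circ_j\omega_j
\]
with real $r\times n$ matrices as coefficients. We call the $V_j$ its \emph{diagonal blocks}. A two-layer network of width $r$ is a product $W=UV$, where $U$ is a layer from $r$ to $n$ channels. By \eqref{eq:relations},
\begin{equation}\label{eq:product}
\begin{gathered}
W_j=U_jV_j,\qquad W_{ij}=U_iV_{ij}+U_{ij}V_j,\\
W_j^\circ=U_jV_j^\circ+U_j^\circ V_j+U_{j,j-1}V_{j-1,j}-U_{j,j+1}V_{j+1,j}.
\end{gathered}
\end{equation}
We always take $r\ge n$, so that every layer from $n$ to $n$ channels is such a product. Training minimizes $\loss(UV)$ over $(U,V)$.

The \emph{square loss} with target layer $W^*$ is $\loss(W)=\E|Wx-W^*x|^2=\|W-W^*\|^2$. Here $x$ has independent standard normal coefficients, $|\cdot|$ is the Euclidean norm of the coefficients, and $\|\cdot\|$ is the Frobenius norm. Its minimum is zero. The basis maps are orthogonal in the Frobenius inner product: two of them differ in input or output grade unless they are $\pi_j$ and $\omega_j$, and the nilpotent map $\omega_j$ has trace zero.

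%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{THEORETICAL COMPARISON}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We compare the algebras in three respects: the width that removes bad minima, the behaviour on invertible targets, and the effect of depth and nonlinearities. Complete proofs are in the Appendix.

\subsection{Width thresholds}
Let $\ell=0$ for the EGA, $\ell=1$ for the PGA and $\ell=\lfloor d/2\rfloor+1$ for the CGA, and put
\[
\tau=\frac{2\ell+1}{\ell+1}.
\]
For $d=3$, this gives $\tau=1$, $3/2$ and $5/3$.

\begin{theorem}\label{thm:main}
Let $r\ge n\ge1$.
\begin{enumerate}
\item[(1)] If $r\ge\tau n$, then for every differentiable $\loss$ and every local minimum $(U,V)$ of $\loss(UV)$, the differential of $\loss$ vanishes at $UV$. In particular, there are no bad minima if $\loss$ is also convex.
\item[(2)] If $r<\tau n$, then the square loss has a bad minimum for every target $W^*=A\pi_k+A^\circ\omega_k$ such that $\ell\le k\le m-\ell$ and the smallest singular value of $A$ is simple and nonzero.
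\end{enumerate}
\end{theorem}

\begin{proofsketch}
Put $\Delta=2n-r$. To keep $U_jV_j$ at zero with $U_j$ of rank $n$, the block $V_j$ must ignore $\Delta$ input directions. A signal that leaves these directions along an arrow cannot be cancelled by a route through grade $j$. It can therefore be used to pin down $\Delta$ hidden channels of a neighbouring grade. In the CGA, the neighbour passes the effect on and adds $\Delta$ directions of its own, provided consecutive arrows alternate in direction. So $\ell$ grades on each side of $k$ pin down up to $\ell\Delta$ hidden channels of grade $k$. If $r-\ell\Delta<n$, which is the condition $r<\tau n$, too few channels remain to fit $A$.

For (1), we move a local minimum, at fixed product, until its diagonal blocks have maximal rank. The arrows then define two representations of an oriented path. A nonzero morphism between them would raise a rank, so there is none. Decomposing both into intervals turns this into inequalities between dimensions, which have no solution when $r-n\ge\ell\Delta$.
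\end{proofsketch}

For $d=3$, part (2) covers almost every equivariant linear map from bivectors to bivectors, or from trivectors to trivectors, in both the PGA and the CGA. With $n=30$ channels, bad minima exist up to width 44 in the PGA and up to width 49 in the CGA, and at no larger width.

These minima trap gradient flow. A local minimum of a real analytic function is a Lyapunov stable equilibrium of its gradient flow \citep{absil}. So in (2) there is an open set of initializations from which the loss stays bounded away from zero for all time.

\subsection{Invertible targets}
The targets in Theorem~\ref{thm:main} discard most grades of the input. In the PGA, some loss of information is necessary for a bad minimum. In the CGA it is not.

\begin{prop}\label{prop:invertible}
Consider two-layer networks with the square loss.
\begin{enumerate}
\item[(1)] In the PGA, an invertible target has no bad minima at any width $r\ge n$.
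\item[(2)] In the CGA with $r=n=1$, the identity target has a bad minimum.
\end{enumerate}
\end{prop}
\begin{proofsketch}
All arrows of the PGA raise the grade, so nothing pins down the lowest grade in which $V$ loses rank. In the CGA, a loop lets a grade pin itself down, as in \eqref{eq:toy}.
\end{proofsketch}

\subsection{Depth and nonlinearities}
For more layers, we have bounds that do not depend on the depth.

\begin{prop}\label{prop:deep}
Consider a product of any number $\ge2$ of layers, with all hidden widths equal to $r\ge n$. Part (2) of Theorem~\ref{thm:main} still holds. The conclusion of part (1) holds if $r>2n$ in the PGA, and if $r>3n$ in the CGA.
\end{prop}

GATr multiplies each hidden multivector by the GELU of its scalar part \citep{gatr}. With one input and one output channel and scalar biases $\beta_c$, a gated network of width $r$ is
\[
F(x)=\sum_{c=1}^r\gelu\big(\langle V^{(c)}x+\beta_c\rangle_0\big)\;U^{(c)}\big(V^{(c)}x+\beta_c\big).
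\]
It represents $x\mapsto\langle x\rangle_3$ exactly, using one channel with a constant gate.

\begin{prop}\label{prop:gated}
Let $d=3$. In the PGA and the CGA, at every width $r$, the loss $\E|F(x)-\langle x\rangle_3|^2$ has a bad minimum at which $F=0$.
\end{prop}
\begin{proofsketch}
If the gates are linearly independent functions, the channels cannot cancel each other's errors. Each one is then trapped like a linear network of width one.
\end{proofsketch}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{RELATED WORK}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\paragraph{Landscapes of linear networks}
\citet{baldi} and \citet{kawaguchi} showed that linear networks with the square loss have no bad minima. The closest result to ours is that of \citet{laurent}, which implies the Euclidean case of Theorem~\ref{thm:main}. \citet{trager} explain it through the fibres of matrix multiplication. Constraints on the layers can change the picture: \citet{lcn} exhibit bad minima in fully expressive single-channel linear convolutional networks.

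\paragraph{Landscapes of equivariant networks}
\citet{kohn} describe the function spaces of linear networks that are equivariant under permutation groups, and \citet{duan} study the training of invariant linear networks. \citet{xie} show that equivariance can create bad minima in nonlinear networks built on permutation representations. Their mechanism is a hidden permutation symmetry of the parameters. Ours comes from representations that are not completely reducible, and it is present without a nonlinearity.

\paragraph{Geometric algebras in deep learning}
Equivariant multivector layers are due to \citet{ruhe} and \citet{gatr}, and the conformal layers studied here to \citet{dehaan}. \citet{survey} survey the area. We know of no earlier analysis of the local minima of these layers. Up to signs and the two missing loops, the conformal relations \eqref{eq:relations} are those of a zigzag algebra \citep{huerfano}.

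%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSION}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
& EGA & PGA & CGA\\
\midrule
Weights per pair of channels & 4 & 9 & 20\\
Least width expressing every layer & $n$ & $n$ & $n$\\
\midrule
Least such width without bad minima, two layers & $n$ & $\lceil3n/2\rceil$ & $\lceil5n/3\rceil$\\
Sufficient width at any depth & $n$ & $2n+1$ & $3n+1$\\
Bad minima for invertible targets, two layers & no & no & possible\\
\bottomrule
\end{tabular}
\caption{Linear networks on $n$ channels for $d=3$, compared by expressivity (top) and loss landscape (bottom).}
\label{tbl:summary}
\end{table}

The choice of geometric algebra affects the loss landscape even for linear networks. The Euclidean network has no bad minima as soon as it is fully expressive. In three dimensions, the projective network needs half as many channels again and the conformal network two thirds. A hidden width of $2n$ suffices for two layers in every dimension, and no smaller ratio does. Table~\ref{tbl:summary} collects the results.

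The thresholds are worst-case statements. Our bad targets are generic among maps within one grade, and we make no claim about targets that are generic across all grades. We have not determined the exact threshold for three or more layers. We also do not claim that these minima explain the training instabilities reported by \citet{dehaan}, who relate those to normalization.

\begin{thebibliography}{99}
\bibitem[Absil and Kurdyka(2006)]{absil}
P.-A. Absil and K.~Kurdyka. On the stable equilibrium points of gradient systems. \emph{Systems \& Control Letters}, 55:573--577, 2006.

\bibitem[Baldi and Hornik(1989)]{baldi}
P.~Baldi and K.~Hornik. Neural networks and principal component analysis: Learning from examples without local minima. \emph{Neural Networks}, 2:53--58, 1989.

\bibitem[Brehmer et~al.(2023)]{gatr}
J.~Brehmer, P.~de~Haan, S.~Behrends, and T.~Cohen. Geometric algebra transformer. In \emph{NeurIPS}, 2023. arXiv:2305.18415.

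\bibitem[de~Haan et~al.(2024)]{dehaan}
P.~de~Haan, T.~Cohen, and J.~Brehmer. Euclidean, projective, conformal: Choosing a geometric algebra for equivariant transformers. In \emph{AISTATS}, 2024. arXiv:2311.04744.

\bibitem[Duan and Mont\'ufar(2025)]{duan}
H.~Duan and G.~Mont\'ufar. Understanding learning invariance in deep linear networks. arXiv:2506.13714, 2025.

\bibitem[Gabriel(1972)]{gabriel}
P.~Gabriel. Unzerlegbare Darstellungen I. \emph{Manuscripta Mathematica}, 6:71--103, 1972.

\bibitem[Huerfano and Khovanov(2001)]{huerfano}
R.~S. Huerfano and M.~Khovanov. A category for the adjoint representation. \emph{Journal of Algebra}, 246:514--542, 2001.

\bibitem[Kawaguchi(2016)]{kawaguchi}
K.~Kawaguchi. Deep learning without poor local minima. In \emph{NeurIPS}, 2016.

\bibitem[Kohn et~al.(2021)]{lcn}
K.~Kohn, T.~Merkh, G.~Mont\'ufar, and M.~Trager. Geometry of linear convolutional networks. arXiv:2108.01538, 2021.

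\bibitem[Kohn et~al.(2023)]{kohn}
K.~Kohn, A.-L. Sattelberger, and V.~Shahverdi. Geometry of linear neural networks: Equivariance and invariance under permutation groups. arXiv:2309.13736, 2023.

\bibitem[Laurent and von Brecht(2018)]{laurent}
T.~Laurent and J.~von Brecht. Deep linear networks with arbitrary loss: All local minima are global. In \emph{ICML}, 2018. arXiv:1712.01473.

\bibitem[Ruhe et~al.(2023)]{ruhe}
D.~Ruhe, J.~Brandstetter, and P.~Forr\'e. Clifford group equivariant neural networks. arXiv:2305.11141, 2023.

\bibitem[Trager et~al.(2020)]{trager}
M.~Trager, K.~Kohn, and J.~Bruna. Pure and spurious critical points: a geometric study of linear networks. In \emph{ICLR}, 2020. arXiv:1910.01671.

\bibitem[Xie and Smidt(2025)]{xie}
Y.~Xie and T.~Smidt. A tale of two symmetries: Exploring the loss landscape of equivariant models. In \emph{NeurIPS}, 2025. arXiv:2506.02269.

\bibitem[Zhong et~al.(2026)]{survey}
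T.~Zhong, K.~Fong, K.~Wang, and C.~Allen-Blanchette. Geometric algebra for neural networks: A survey. arXiv:2610.30121, 2026.
\end{thebibliography}

\clearpage
\appendix
\section*{APPENDIX}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONSTRUCTING BAD MINIMA}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We prove Theorem~\ref{thm:main}(2). Let $n\le r<\tau n$, so the algebra is the PGA or the CGA. Put $\Delta=2n-r$ and $s=r-n+1$. Then $\Delta\ge1$ and $1\le s\le\min(n,\ell\Delta)$. Orthogonal changes of the input and output channels preserve the loss, so we may assume that
\[
A=\mathrm{diag}(\sigma_1,\dots,\sigma_n),\qquad\sigma_1\ge\dots\ge\sigma_{n-1}>\sigma_n>0 .
\]
Let $E_t$ be the $n\times t$ matrix formed by the last $t$ columns of the identity.

\subsection{The base point}
Blocks that we do not specify are zero.

\paragraph{The surrounding grades}
For $1\le|j-k|\le\ell$, let $j'$ be the neighbour of $j$ further from $k$, and put
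\[
s_j=\min\big(s,(\ell+1-|j-k|)\Delta\big),\qquad t_j=\min\big(s,(\ell-|j-k|)\Delta\big).
\]
Thus $s_{k\pm1}=s$, $t_{k\pm\ell}=0$, and otherwise $t_j=s_{j'}$. Among these grades, call $k-1,k-3,\dots$ and $k+2,k+4,\dots$ \emph{input grades}, and the others \emph{output grades}.

For an input grade $j$, split $\R^r=H'\oplus H''\oplus\R^{t_j}$ into coordinate subspaces with $\dim H'\le n$ and $\dim H''\le n-s_j$. This is possible because $t_j\le r$ and $s_j\le t_j+\Delta$. Choose
\begin{itemize}
\item $U_j$ injective on $H'$ and zero on the other two summands,
\item $V_j$ with image $H''$ and $V_jE_{s_j}=0$,
\item $U_{j'j}$ as the projection onto $\R^{t_j}$ followed by $E_{t_j}$.
\end{itemize}
For an output grade $j$, take $V_j$, $U_j$ and $V_{jj'}$ to be the transposes of three such matrices, in this order. In both cases $U\pi_jV=0$. In the PGA we have $\ell=1$ and $t_j=0$, so no arrow has been used so far.

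\paragraph{Grade $k$}
Split $\R^r=\R^{n-1}\oplus\R^s$. Let $V_k$ map into the first summand and $U_k$ vanish on the second, with $U_kV_k=\mathrm{diag}(\sigma_1,\dots,\sigma_{n-1},0)$. With $J:\R^s\to\R^r$ the inclusion and $\lambda>0$ to be chosen, put
\[
V_{k,k-1}=\lambda JE_s^T,\qquad U_{k+1,k}=\lambda E_sJ^T .
\]
These add nothing to $UV$, because $U_kJ=0$, $J^TV_k=0$ and $\gamma_{k+1,k}\gamma_{k,k-1}=0$.

In the CGA we must also fit $A^\circ$. Choose $U_k^\circ$ and $V_k^\circ$ so that $U_kV_k^\circ+U_k^\circ V_k$ agrees with $A^\circ$ except in the entry $(n,n)$, where it is zero. As $\ell\ge2$, we have $t_{k-1}\ge1$. Take a unit vector $\zeta$ in the third summand of grade $k-1$, and set $V_{k-1,k}=\zeta E_1^T$ and $U_{k,k-1}=A^\circ_{nn}E_1\zeta^T$. By \eqref{eq:product}, this supplies the missing entry and changes nothing else.

The product at the base point is therefore $W^0=W^*-\sigma_nE_1E_1^T\pi_k$, which has positive loss.

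\subsection{Local minimality}
For $(U,V)$ near the base point, write $W=UV$ and $\delta=\|W-W^0\|$. All arrow blocks of $W$, and all $W_j$ with $j\ne k$, are $O(\delta)$. The constants in $O(\cdot)$ below do not depend on $\lambda$, although the neighbourhood may.

\begin{lemma}
For each input grade $j$ there is a matrix $R_j$ with $V_jR_j=O(\delta)$. For each output grade there is a matrix $L_j$ with $L_jU_j=O(\delta)$. They depend continuously on $(U,V)$ and equal $E_{s_j}$ and $E_{s_j}^T$ at the base point.
\end{lemma}
\begin{proof}
We use induction from $|j-k|=\ell$ inwards. Let $j$ be an input grade and $\Pi$ the projection onto $H''$. The map $\Pi V_j$ stays surjective, so its kernel varies continuously. Let $R_j$ be the orthogonal projection of $E_{s_j}$ onto this kernel. Then $\Pi V_jR_j=0$ and $U_jV_jR_j=O(\delta)$. If $t_j>0$, then $j'$ is an output grade and
\[
L_{j'}U_{j'j}V_j=L_{j'}W_{j'j}-L_{j'}U_{j'}V_{j'j}=O(\delta).
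\]
Stack $U_j$, $\Pi$ and, if $t_j>0$, also $L_{j'}U_{j'j}$. The resulting matrix is injective at the base point, so it has a bounded left inverse nearby. Hence $V_jR_j=O(\delta)$. For output grades, transpose the argument.
\end{proof}

Put $B=\lambda^{-1}V_{k,k-1}R_{k-1}$ and $B'=\lambda^{-1}L_{k+1}U_{k+1,k}$, which equal $J$ and $J^T$ at the base point. By \eqref{eq:product} and the lemma,
\begin{align*}
\lambda U_kB&=W_{k,k-1}R_{k-1}-U_{k,k-1}V_{k-1}R_{k-1}=O(\delta),\\
\lambda B'V_k&=L_{k+1}W_{k+1,k}-L_{k+1}U_{k+1}V_{k+1,k}=O(\delta).
\end{align*}
The matrix $P=B(B'B)^{-1}B'$ is a projection of rank $s$, and
\[
W_k=U_k(I-P)V_k+O(\delta^2/\lambda^2).
\]
The first term has rank at most $r-s=n-1$.

Write $W_k=\left(\begin{smallmatrix}Q&f\\g^T&w\end{smallmatrix}\right)$ with $w\in\R$. The Schur complement $w-g^TQ^{-1}f$ is a Lipschitz function near $W_k^0$ and vanishes on singular matrices. So $w=g^TQ^{-1}f+O(\delta^2/\lambda^2)$. Let $D$ be the dimension of grade $k$. Orthogonality of the basis maps gives $\delta^2\ge D(|f|^2+|g|^2)\ge2D|f||g|$, and hence
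\[
\loss(W)-\loss(W^0)=\delta^2-2D\sigma_nw\ \ge\ \big(1-\sigma_n\|Q^{-1}\|_{\mathrm{op}}-O(\lambda^{-2})\big)\,\delta^2 .
\]
At the base point, $\sigma_n\|Q^{-1}\|_{\mathrm{op}}=\sigma_n/\sigma_{n-1}<1$. For $n=1$ this term is absent. So for large $\lambda$ the right side is nonnegative near the base point, which is therefore a bad minimum.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{EXCLUDING BAD MINIMA}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We prove Theorem~\ref{thm:main}(1). For the EGA, apply the theorem of \citet{laurent} to one grade at a time. For the PGA and CGA, put
\[
T=r-n,\qquad\Delta=\max(2n-r,0).
\]
The assumption $r\ge\tau n$ gives $T>0$ and $T\ge\ell\Delta$. Suppose that a local minimum has product $W$ and that the linear functional $G=d\loss(W)$ is nonzero. We derive a contradiction.

It helps to let the number of channels depend on the grade. A channel space $P$ is then a tuple of real vector spaces $P_j$. A layer $F:P\to H$ has blocks $F_j,F_j^\circ:P_j\to H_j$ and $F_{ij}:P_j\to H_i$, and layers compose by \eqref{eq:product}. We call $F$ \emph{radical} if its diagonal blocks vanish. A product of three radical layers is zero, so a layer with invertible diagonal blocks is invertible.

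In the CGA, the relations \eqref{eq:relations} are preserved if we reverse products and exchange $\gamma_{ij}$ with $\gamma_{ji}$. Combined with transposing all blocks, this exchanges the roles of $U$ and $V$. We call this operation \emph{transposition}.

\subsection{Perturbations that preserve the product}
Let $\Omega$ be the set of local minima with product $W$. It is open in the set of all factorizations of $W$. At each of its points,
\begin{equation}\label{eq:critical}
G(UF)=0\quad\text{and}\quad G(F'V)=0\qquad\text{for all layers }F,F' .
\end{equation}
If a layer $\rho$ satisfies $\rho V=0$, then $(U+tF'\rho,V)\in\Omega$ for any $F'$ and small $t$. Applying \eqref{eq:critical} there gives
\begin{equation}\label{eq:annihilator}
\rho V=0\quad\Longrightarrow\quad G(F'\rho F)=0\quad\text{for all }F,F'.
\end{equation}
A \emph{free row} of $V$ in grade $k$ is a layer $\rho$ with values in a single channel of grade $k$, such that $\rho_k\ne0$ and $\rho V=0$. Such a $\rho$ has a right inverse. So by \eqref{eq:annihilator}, a free row forces $G$ to vanish on all layers that factor through grade $k$.

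From now on, fix $(U,V)\in\Omega$ that maximizes $\sum_j(\rank U_j+\rank V_j)$, and put
\[
x_j=n-\rank V_j,\qquad y_j=n-\rank U_j .
\]

\begin{lemma}\label{lem:k}
There is a grade $k$ with $x_k,y_k\ge1$ such that $G$ is nonzero on some layer that factors through grade $k$.
\end{lemma}
\begin{proof}
As $r>n$, each grade has a row vector $\alpha_j\ne0$ with $\alpha_jV_j=0$. Taking $\rho=\alpha_j\omega_j$ in \eqref{eq:annihilator} shows that $G$ vanishes on all loop blocks.

Suppose $G$ is nonzero on the blocks of an arrow $\gamma_{kj}$. For each real matrix $F$, the layer $U(F\gamma_{kj})$ is $U_kF\gamma_{kj}$ plus a loop term. By \eqref{eq:critical}, $U_k$ cannot be surjective. Next, $(\alpha_j\gamma_{kj})V=\theta\omega_k$ for some row vector $\theta$. If $V_k$ were injective, we could write $\theta=\alpha'V_k$. Then $\rho=\alpha_j\gamma_{kj}-\alpha'\omega_k$ would satisfy $\rho V=0$, and by \eqref{eq:annihilator}, $G$ would vanish on the blocks of $\gamma_{kj}$. So $x_k,y_k\ge1$.

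Otherwise $G$ vanishes on all radical layers and is nonzero on the blocks of some $\pi_k$. Then \eqref{eq:critical} gives $G(U_kF\pi_k)=G(F'V_k\pi_k)=0$ for all real matrices $F,F'$, so again $x_k,y_k\ge1$.
\end{proof}

Fix this $k$. No point of $\Omega$ has a free row in grade $k$. In the CGA, the conclusion of Lemma~\ref{lem:k} and the maximality of the ranks are preserved by transposition. So everything we derive from them also holds in transposed form.

\subsection{Reduction to representations of a path}
After composing with invertible layers on both sides, any layer is the direct sum of an identity and a radical layer. To see this, choose bases in which each diagonal block is $\left(\begin{smallmatrix}I&0\\0&0\end{smallmatrix}\right)$. The upper left part of the layer is then invertible, and block Gaussian elimination leaves a radical Schur complement.

Applied to $V$ and $U$, this gives radical layers $\bar V:X\to C$ and $\bar U:K\to Y$, and layers $p,c,\iota,q$, with
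\[
cV=\bar Vp,\qquad U\iota=q\bar U .
\]
The diagonal blocks of $p,c,\iota,q$ induce, in this order, isomorphisms
\[
\ker V_j\cong X_j,\qquad\coker V_j\cong C_j,\qquad K_j\cong\ker U_j,\qquad Y_j\cong\coker U_j .
\]
In particular, $\dim X_j=x_j$, $\dim Y_j=y_j$ and $\dim C_j=T+x_j$.

Apply the same normal form to $c\iota:K\to C$. We may then assume that $K$ and $C$ have a common direct summand $Z$ on which $c\iota$ is the identity, and that $h_j:=\dim Z_j$ is the rank of the natural map $\ker U_j\to\coker V_j$. This rank is at least $(r-n+y_j)-(n-x_j)$, so
\begin{equation}\label{eq:budget}
x_j+y_j\le h_j+\Delta .
\end{equation}

A \emph{move} is a pair of layers $\varphi:X\to Z$ and $\psi:C\to Y$ with $\bar U\varphi=\psi\bar V$ and $\psi\varphi=0$. For a move,
\begin{equation}\label{eq:move}
(U-t\,q\psi c)(V+t\,\iota\varphi p)=W+t\,q(\bar U\varphi-\psi\bar V)p-t^2q\psi\varphi p=W,
\end{equation}
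so the perturbed pair lies in $\Omega$ for small $t$. For real matrices $F$ and $F'$, the rank of $F+tF'$ at small $t\neq0$ is at least that of $F$. It is larger if $F'$ induces a nonzero map $\ker F\to\coker F$. By maximality of the ranks,
\begin{equation}\label{eq:rigid}
\text{every move has }\varphi_j=0\text{ and }\psi_j|_{Z_j}=0\text{ for all }j .
\end{equation}

\begin{lemma}\label{lem:span}
The images of $\bar V_{k,k-1}$ and $\bar V_{k,k+1}$ span $C_k$.
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the space of covectors on $C_k$ that vanish on both images. For $\alpha\in\mathcal A$ we have $(\alpha\pi_k)\bar V=\theta\omega_k$, where $\theta=\alpha\bar V_k^\circ$. If there is no loop at $k$, a nonzero $\alpha$ gives the free row $(\alpha\pi_k)c$, so $\mathcal A=0$. We may therefore assume that we are in the CGA with $0<k<m$.

Let $B=(\bar V_{k-1,k},\bar V_{k+1,k}):X_k\to C_{k-1}\oplus C_{k+1}$. If $\alpha\ne0$ and $\theta=\mu B$ for a covector $\mu=(\mu_-,\mu_+)$, then
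\begin{equation}\label{eq:freerow}
(\alpha\pi_k-\mu_-\gamma_{k,k-1}+\mu_+\gamma_{k,k+1})\,c
\end{equation}
is a free row. So $\alpha\mapsto\theta|_{\ker B}$ is injective on $\mathcal A$, and
\[
T+x_k-x_{k-1}-x_{k+1}\le\dim\mathcal A\le x_k-\rank B .
\]
Thus $x_{k-1}+x_{k+1}\ge T+\rank B$. Transposition gives $y_{k-1}+y_{k+1}\ge T$. Since $\ell\ge2$, we have $T>\Delta$, and \eqref{eq:budget} yields $h_{k-1}+h_{k+1}>\rank B$. Choose $\zeta=(\zeta_{k-1},\zeta_{k+1})\in Z_{k-1}\oplus Z_{k+1}$ outside $\im B$.

Suppose that $0\ne\alpha\in\mathcal A$, and put $\varphi=\sum_{j=k\pm1}\zeta_j\theta\,\gamma_{jk}$. Then $\bar U\varphi=v\theta\,\omega_k$ for some $v\in Y_k$, so $\varphi$ and $\psi=v\alpha\,\pi_k$ form a move. The perturbed first layer $V_t$ in \eqref{eq:move} satisfies $cV_t=(\bar V+t\varphi)p$. This replaces $B$ by $B+t\zeta\theta$ and leaves the other blocks of $\bar V$ unchanged. For small $t\ne0$, choose $\mu$ with $\mu B=0$ and $\mu\zeta=1/t$. Then $\theta=\mu(B+t\zeta\theta)$, so \eqref{eq:freerow} is a free row of $V_t$. This is a contradiction.
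\end{proof}

Orient the path on the integers so that the vertices $j\equiv k\pmod2$ are sinks and the others are sources. A \emph{representation} assigns a finite-dimensional real vector space to each vertex, zero for all but finitely many, and a linear map to each edge. A \emph{morphism} is a family of linear maps, one per vertex, that commutes with the edge maps.

We define two representations $M$ and $N$. In the CGA they are supported on all grades. In the PGA they are supported on $\{k-1,k\}$ only. Below, $i$ denotes a source and $j$ a sink in this support, and sums and intersections run over neighbours in the support.
\begin{itemize}
\item Let $M_k=C_k$, and $M_j=Z_j$ for $j\ne k$. Let $\hat V_{ji}$ be $\bar V_{ji}$ followed by the projection $C_j\to M_j$. Put $M_i=X_i/\bigcap_j\ker\hat V_{ji}$, with edge maps induced by the $\hat V_{ji}$.
\item Let $N_i=Z_i$, with edge maps $\hat U_{ji}=\bar U_{ji}|_{Z_i}$. Put $N_k=Y_k$, and $N_j=\sum_i\im\hat U_{ji}$ for $j\ne k$.
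\end{itemize}

\begin{lemma}\label{lem:hom}
Every morphism $M\to N$ is zero.
\end{lemma}
\begin{proof}
Regard the components of a morphism as maps $\varphi_i:X_i\to Z_i$ and $\psi_j:C_j\to Y_j$. Start with the layers $\varphi=\sum_i\varphi_i\pi_i$ and $\psi=\sum_j\psi_j\pi_j$. The arrow terms of $\bar U\varphi-\psi\bar V$ cancel by the definition of a morphism, which leaves
\[
\bar U\varphi-\psi\bar V=\sum_i\bar U_i^\circ\varphi_i\,\omega_i-\sum_j\psi_j\bar V_j^\circ\,\omega_j .
\]
We remove these loop terms by adding arrow terms to $\varphi$ and $\psi$.

The map $\bar U_i^\circ\varphi_i$ vanishes on $\bigcap_j\ker\hat V_{ji}$, so it has the form $\sum_jF_{ij}\bar V_{ji}$ with $F_{ij}:C_j\to Y_i$. Add $\pm F_{ij}\gamma_{ij}$ to $\psi$, with the sign for which $\pm\gamma_{ij}\gamma_{ji}=\omega_i$. By \eqref{eq:relations}, this cancels the term at $i$ and has no other effect.

The image of $\psi_j$ lies in $\sum_i\im\hat U_{ji}$. For $j\neq k$ this is the definition of $N_j$. For $j=k$ it follows from Lemma~\ref{lem:span} and $\psi_k\bar V_{ki}=\hat U_{ki}\varphi_i$. So $\psi_j\bar V_j^\circ=\sum_i\hat U_{ji}F'_{ij}$ with $F'_{ij}:X_j\to Z_i$. Adding $\pm F'_{ij}\gamma_{ij}$ to $\varphi$ cancels the term at $j$ in the same way.

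Now $\bar U\varphi=\psi\bar V$. Also $\psi\varphi=0$, because $\varphi$ takes values in source grades and $\psi$ reads only sink grades. By \eqref{eq:rigid}, all $\varphi_i$ vanish, and so do all $\psi_j$ with $j\ne k$. Finally, $\psi_k\bar V_{ki}=\hat U_{ki}\varphi_i=0$, so $\psi_k=0$ by Lemma~\ref{lem:span}.
\end{proof}

\subsection{Representations without morphisms}
In this subsection, $M$ and $N$ are any two representations of the alternating path with no nonzero morphism $M\to N$. Their \emph{profile} is
\[
(z_j,\eta_j)=\begin{cases}(\dim M_j,\dim N_j)&\text{at sources,}\\(\dim N_j,\dim M_j)&\text{at sinks.}\end{cases}
\]
We say that a rightward \emph{debt} starts at a vertex $i$ if $z_i>0$ and $S_i:=\eta_i-z_{i-1}>0$. Its later values are $S_j=S_{j-1}+\eta_j-z_j$ for $j>i$. It is \emph{alive} at $J\ge i$ if $S_i,\dots,S_J$ are all positive. Leftward debts are defined by reflection.

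\begin{lemma}\label{lem:debt}
\leavevmode
\begin{enumerate}
\item[(1)] If a rightward debt is alive at $J$, then $z_{J+1}\ge S_J$. The mirror statement holds for leftward debts. In particular, $z_i>0$ implies $\eta_i\le z_{i-1}+z_{i+1}$.
\item[(2)] If $z_{i-1},z_{i+1},\eta_i>0$, then $\eta_{i-1}+\eta_{i+1}\le z_{i-2}+z_i+z_{i+2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the theorem of \citet{gabriel}, a finite-dimensional representation of an oriented path is a direct sum of \emph{intervals}. An interval has $\R$ at a run of consecutive vertices, identity maps between them, and zero elsewhere. Decompose $M$ and $N$ in this way. Call a vertex of an interval \emph{hidden} if it contributes to $\eta$, and \emph{outer} if it contributes to $z$. The labels alternate along each interval. At a common vertex, intervals of $M$ and of $N$ have opposite labels. We use the following rule.
\begin{itemize}
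\item[($\ast$)] If an interval of $M$ meets an interval of $N$, then at one of the two ends of their overlap, the interval that is hidden there continues past that end.
\end{itemize}
Otherwise the identity on the overlap, extended by zero, would be a morphism. Indeed, it commutes with the edge leaving the overlap at a source if the interval of $N$ stops there, and at a sink if the interval of $M$ stops there.

\emph{Proof of (1):}
Of the $\eta_i$ intervals hidden at $i$, at most $z_{i-1}$ contain $i-1$. Mark $S_i$ of those that start at $i$. In every interval we \emph{count} the vertices greater than $i$, and in marked intervals we also count $i$. Then $S_j$ is the number of counted hidden vertices $\le j$ minus the number of counted outer vertices $\le j$, summed over all intervals.

Call an interval a \emph{debtor} if its first counted vertex is hidden. Each interval contributes at most $1$ to $S_j$. It contributes $1$ only if it is a debtor whose last vertex $\le j$ is hidden. Consequently:
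\begin{itemize}
\item[($\ast\ast$)] If no debtor ends at a hidden vertex $\le j$, then at least $S_j$ debtors are hidden at $j$ and contain $j+1$.
\end{itemize}
These debtors are outer at $j+1$. So it suffices to show that no debtor ends at a hidden vertex $\le J$.

Suppose that a debtor $I$ does, with its last vertex $e$ as small as possible. If $e=i$, then $I=\{i\}$, and $z_i>0$ contradicts ($\ast$). If $e>i$, then ($\ast\ast$) with $j=e-1$ gives a debtor $I'$ that is outer at $e$, and hence belongs to the other representation. The overlap of $I$ and $I'$ ends at $e$, where $I$ is hidden and stops. By ($\ast$), at the left end $f$ of the overlap the hidden interval contains $f-1$, so the outer interval starts at $f$.

If $f>i$, the interval starting at $f$ is not a debtor, a contradiction. If $f\le i$, both intervals contain $i$ and $i+1$. The one that is hidden at $i$ is a debtor, so it is marked and starts at $i$. Then $f=i$ and the hidden interval does not contain $f-1$, again a contradiction.

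\emph{Proof of (2):}
An interval has at least as many outer vertices in $\{i-2,i,i+2\}$ as hidden vertices in $\{i-1,i+1\}$, unless it is $\{i-1\}$, $\{i+1\}$ or $\{i-1,i,i+1\}$ with hidden ends. The first two are excluded by ($\ast$) and $z_{i\pm1}>0$. The third would violate ($\ast$) together with any interval that is hidden at $i$, and one exists because $\eta_i>0$.
\end{proof}

\subsection{Counting dimensions}
We return to the representations of Lemma~\ref{lem:hom}. Their profile has $z_k=y_k\ge1$ and $\eta_k=T+x_k$. At the other vertices of the support, $\eta_j=h_j$, with $z_j\le x_j$ at sources and $z_j\le y_j$ at sinks.

\paragraph{PGA}
Here $z_{k+1}=0$, so a leftward debt starts at $k$ with value $T+x_k>\Delta$. By \eqref{eq:budget}, it loses at most $\Delta$ in one step, so it is alive at $k-1$. Lemma~\ref{lem:debt} gives $z_{k-2}>0$. But $k-2$ is outside the support, a contradiction.

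\paragraph{CGA}
Write $a_j$ for the numbers $z_j$ of our profile, and $b_j$ for those of the transposed network. Transposition exchanges $x_j$ and $y_j$ and preserves $h_j$. So $a_k=y_k\ge1$ and $b_k=x_k\ge1$. At $k$, the $a$-profile has $\eta_k=T+b_k$ and the $b$-profile has $\eta_k=T+a_k$. Elsewhere both have $\eta_j=h_j$, which we set to zero outside $0,\dots,m$. By \eqref{eq:budget},
\begin{equation}\label{eq:ab}
a_j+b_j\le h_j+\Delta\qquad(j\ne k).
\end{equation}
Hence, when an $a$-debt steps onto a vertex $j\neq k$, its value changes by at least $b_j-\Delta$. The value of a $b$-debt changes by at least $a_j-\Delta$.

From here on we use only these numerical facts, Lemma~\ref{lem:debt}, and $T\ge\ell\Delta\ge2\Delta$. They are symmetric in $a$ and $b$, and under $j\mapsto m-j$. As $\lfloor m/2\rfloor=\ell$, we may assume that $k\le\ell$.

\medskip\noindent\emph{Step 1: $a_{k+1},b_{k+1}>0$.}
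If $a_{k+1}=0$, a leftward $a$-debt starts at $k$ with value $T+b_k>\ell\Delta$. It loses at most $\Delta$ per step, so it is alive at $0$. Then $a_{-1}>0$, which is false. The same argument applies to $b$.

\medskip\noindent\emph{Step 2: a rightward $a$-debt and a rightward $b$-debt cannot both be alive at a vertex $j\ge k$ with total value at least $2\Delta$.}
Let their values be $S$ and $S'$. Then $a_{j+1}\ge S$ and $b_{j+1}\ge S'$. So at $j+1$ each has value at least $S+S'-\Delta\ge(S+S')/2$. Both are still alive, and their total has not decreased. By induction $a_i>0$ for all $i>j$, which is false. The mirror statement holds for leftward debts at $j\le k$.

\medskip\noindent\emph{Step 3: $a_{k-1},b_{k-1}>0$.}
Suppose that $b_{k-1}=0$. A rightward $b$-debt starts at $k$ with value $T+a_k$. So $b_{k+1}\ge T+a_k$, and the value of this debt at $k+1$ is at least $T+a_k-\Delta>\Delta$. By Step 1 and \eqref{eq:ab}, a rightward $a$-debt starts at $k+1$ with value
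\[
h_{k+1}-a_k\ge a_{k+1}+b_{k+1}-\Delta-a_k>T-\Delta\ge\Delta .
\]
This contradicts Step 2. The same argument applies with $a$ and $b$ exchanged.

\medskip\noindent\emph{Step 4: the contradiction.}
We no longer need $k\le\ell$, so left and right are symmetric again. Assume that $a_k\ge b_k$. Lemma~\ref{lem:debt}(1) at $k$ gives
\begin{equation}\label{eq:atk}
a_{k-1}+a_{k+1}\ge T+b_k,\qquad b_{k-1}+b_{k+1}\ge T+a_k .
\end{equation}
With \eqref{eq:ab}, it follows that
\begin{equation}\label{eq:hsum}
h_{k-1}+h_{k+1}\ge a_k+b_k+2\Delta .
\end{equation}
Let $h_j$ be the larger of $h_{k\pm1}$. If $h_j>a_k$, two debts moving away from $k$ start at $j$, with values $h_j-a_k$ and $h_j-b_k$. Their total is at least $2\Delta$ by \eqref{eq:hsum}, against Step 2. Therefore $h_{k\pm1}\le a_k$.

Lemma~\ref{lem:debt}(2) at $k$ and \eqref{eq:hsum} give $a_{k-2}+a_{k+2}\ge b_k+2\Delta$. By symmetry, assume that $a_{k+2}>\Delta$. A rightward $b$-debt starts at $k$, and by \eqref{eq:ab} and \eqref{eq:atk} its values satisfy
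\begin{align*}
S_k&=T+a_k-b_{k-1}\ \ge\ T+a_k-h_{k-1}-\Delta+a_{k-1}\ \ge\ \Delta+a_{k-1}>0,\\
S_{k+1}&\ge S_k+a_{k+1}-\Delta\ \ge\ a_{k-1}+a_{k+1}>2\Delta,\\
S_{k+2}&\ge S_{k+1}+a_{k+2}-\Delta>2\Delta .
\end{align*}
In particular $b_{k+2}\ge S_{k+1}>a_{k+1}$. Hence
\[
h_{k+2}-a_{k+1}\ge(a_{k+2}-\Delta)+(b_{k+2}-a_{k+1})>0,
\]
so a rightward $a$-debt starts at $k+2$. This contradicts Step 2 and completes the proof of Theorem~\ref{thm:main}.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INVERTIBLE TARGETS, DEPTH AND GATES}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Equations \eqref{eq:critical} and \eqref{eq:annihilator}, and their consequence for free rows, hold at every local minimum, whatever the width.

\begin{proof}[Proof of Proposition~\ref{prop:invertible}]
\emph{Proof of (1):}
Let $(U,V)$ be a local minimum. Suppose that $k$ is the lowest grade in which $V_k$ is not injective. Then $\rank V_k<r$, so $\alpha V_k=0$ for some $\alpha\ne0$. If $k>0$, choose $\alpha'$ with $\alpha'V_{k-1}=\alpha V_{k,k-1}$. Then $\alpha\pi_k-\alpha'\gamma_{k,k-1}$ is a free row, where the second term is omitted for $k=0$. So $G$ vanishes on the blocks of $\pi_k$. By orthogonality of the basis maps, $U_kV_k=W_k^*$. This is impossible, since $W_k^*$ is invertible. Hence all $V_k$ are injective, $V$ has a left inverse, and \eqref{eq:critical} gives $G=0$.

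\emph{Proof of (2):}
Take the base point $U=V=1-\pi_2+\lambda\omega_2$, with product $W^0=1-\pi_2$. All blocks are real numbers. Near the base point, put $\delta=\|W-W^0\|$. For $j=1,3$ we have $V_{j2}=(W_{j2}-U_{j2}V_2)/U_j$, where $U_j$ is near $1$ and the arrow blocks are near $0$. Substituting this into the formula for $W_2^\circ$ gives
\[
pU_2+qV_2=O(\delta),
\]
where $p$ and $q$ are close to $\lambda$ and the implied constant does not depend on $\lambda$. Since $4pq\,U_2V_2\le(pU_2+qV_2)^2$, we get $W_2\le O(\delta^2/\lambda^2)$. With $D$ the dimension of grade 2, the difference $\loss(W)-\loss(W^0)=\delta^2-2DW_2$ is therefore nonnegative for large $\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deep}]
Insert identity layers between the two layers of a bad minimum. The product of all layers but the first depends continuously on the parameters, so the result is again a bad minimum.

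Now let $r>3n$ in the CGA. Every layer $V$ from $n$ to $r$ channels then has a free row in every grade $k$. Indeed,
\[
\alpha V_k=0,\qquad\alpha V_{k,k\pm1}=0,\qquad\alpha V_k^\circ|_{\ker V_k}=0
\]
impose at most $\rank V_k+2n+(n-\rank V_k)=3n$ linear conditions on $\alpha$. For a nonzero solution, write $\alpha V_k^\circ=\alpha'V_k$ and take $\alpha\pi_k-\alpha'\omega_k$. In the PGA there are at most $2n$ conditions.

Consider the local minima with a given product $W=W^{(L)}\cdots W^{(1)}$, and let $G=d\loss(W)$. We show by induction on $i$ that at each of them $G(W^{(L)}\cdots W^{(i+1)}F)=0$ for all $F$. For $i=1$, this is stationarity in the first layer. For the inductive step, let $\rho$ be a free row of $W^{(i)}\cdots W^{(1)}$ in grade $k$. Adding a small multiple of $F'\rho$ to $W^{(i+1)}$ gives another such local minimum. Hence $G(W^{(L)}\cdots W^{(i+2)}F'\rho F)=0$. As $k$, $F$ and $F'$ vary, the layers $F'\rho F$ span all layers of their shape, which completes the step. The case $i=L$ says that $G=0$.
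\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gated}]
For $\lambda\ge2$, take the base point
\[
V^{(c)}=\pi_0+\lambda(\gamma_{32}+\pi_4),\qquad\beta_c=c,\qquad U^{(c)}=\lambda(\pi_2+\gamma_{43}).
\]
There $F=0$. Near it, let $W^{(c)}=U^{(c)}V^{(c)}$, and let $\delta_c$ be the largest absolute value of its blocks $W_2$, $W_{32}$, $W_4$ and $W_{43}$. We drop the index $c$ from the blocks. In a small neighbourhood, $U_2,V_4,V_{32},U_{43}\ge\lambda/2$ and $|U_{32}|,|V_{43}|\le1$. By \eqref{eq:product}, first $|V_2|,|U_4|\le\delta_c$ and then $|U_3|,|V_3|\le4\delta_c/\lambda$. So $|W_3^{(c)}|\le16\delta_c^2/\lambda^2$.

Write $x=x'+x''$, where $x'$ holds grades 0 and 1, and $x''=\pi''x$ holds the rest. For all parameter values, the gates $g_c$ depend only on $x'$, and
\[
F(x)=F(x')+\sum_cg_c(x')\,W^{(c)}x'' .
\]
At the base point the gates are distinct translates of $\gelu$, evaluated at $\langle x\rangle_0$. They are linearly independent, as one sees by taking Fourier transforms of their second derivatives, which are translates of a nonzero Schwartz function. So near the base point the eigenvalues of the matrix $\E[g_cg_{c'}]$ are at least some $\kappa>0$ that does not depend on $\lambda$. As $x''$ is standard normal and independent of $x'$,
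\[
\E|F|^2\ge\kappa\sum_c\|W^{(c)}\pi''\|^2\ge\kappa'\sum_c\delta_c^2,
\]
with $\kappa'>0$ independent of $\lambda$. With $D$ the dimension of grade 3, we also have
\[
\E\big[F(x)\cdot\langle x\rangle_3\big]=D\sum_c\E[g_c]\,W_3^{(c)}=O\Big(\lambda^{-2}\sum_c\delta_c^2\Big).
\]
The loss exceeds its value at the base point by $\E|F|^2-2\E[F(x)\cdot\langle x\rangle_3]$. For large $\lambda$ this is nonnegative near the base point.
\end{proof}

\end{document}
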